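# Excess Volatility of Equilibrium Prices in Continuous-Time Markets with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a market with friction, efficiency requires a volatile price. We determine how much of the volatility in a decentralized market is unnecessary. The market has linear mean-reverting quantities and a convex quadratic social loss. Its price is the average of $N$ bids, and the agents play a subgame perfect equilibrium in affine Markov strategies. If they share the loss equally, the volatility is at most $N^2/(2N-1)$ times that of the calmest regulated price that is equally efficient. An example with one supply and one demand shows that this factor cannot be lowered. For quadratic production and imbalance costs over a long horizon, we find the exact worst factor over all frictions and noise levels, and it never exceeds $4/3$. In a large population limit with fixed state dimension, equal sharing is not needed and the exact factor is $1.28\ldots$

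## I. INTRODUCTION

Wholesale electricity prices move far more than the prices of most other goods. Part of the reason is physical: generators ramp slowly and consumers adjust slowly, so a large price movement is needed to close a small imbalance. A regulator would face the same friction. It therefore matters for market design how much volatility is forced by friction, and how much is added by letting the participants set the price.

Cho and Meyn [1] showed that extreme prices can occur in an efficient market with friction. Kizilkale and Mannor [2] penalized price changes with a *volatility coefficient* $r$ and showed that a regulator's social cost increases with $r$. They stated the same monotonicity for a game among bidders [2, Theorem VI.8], with the proof omitted, and proposed the large population limit for future study. Mohan, Mannor and Kizilkale [3] described the region of efficiency and volatility pairs available to a regulator in discrete time, and gave a trade-off for a Markov perfect equilibrium. A related Pareto front for load scheduling is obtained in [4]. To our knowledge, this literature does not bound the distance from an equilibrium to the boundary of the region.

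The price of anarchy of differential games was studied by Başar and Zhu [5], with explicit bounds for a scalar state, and in [6] for mean field games. These works compare total costs at a fixed control weight. Here the weight is a policy instrument, so we compare the equilibrium with every regulated price that is at least as efficient. We call the resulting ratio of volatilities the *excess volatility*, and we compute its worst case exactly.

Three ingredients are classical. Symmetric linear quadratic games reduce to a single Riccati equation, as in [7]. Kalman's return difference identity [8], [9] shows that an optimal feedback tolerates any gain factor above $1/2$. Distributions can be compared by the crossing criterion of Karlin and Novikoff [10]. The general upper bound follows quickly from the first ingredient. Our main contributions are the matching examples and the solution of the extremal problem over heterogeneous frictions.

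In Sec. II we define the market, and in Sec. III we compute its equilibrium. In Sec. IV we obtain the sharp factor $N^2/(2N-1)$ for equally shared convex losses, and show that monotonicity in $r$ can fail. In Sec. V we obtain the sharp long-horizon factor for production and imbalance costs. We treat large populations with private losses in Sec. VI and conclude in Sec. VII.

## II. MODEL

There are $n$ quantity processes $x_j$ and a price $p$, measured from an efficient operating point. Each $x_j$ is a supply or the negative of a demand. The dynamics are

$$dx_j=(-\alpha_jx_j+\beta_jp)\,dt+\sigma_j\,dw_j,\qquad dp=v\,dt, \tag{1}$$

with independent standard Wiener processes $w_j$ and a deterministic initial state. We write $X=(x_1,\dots,x_n,p)^\top$ and denote its drift by $AX+Bv$. The social loss per agent is $g(X)=X^\top QX$. For $n=2$ this is the model of [2, Sec. IV] without linear terms.

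**A1:** $\alpha_j>0$, $\beta_j>0$ and $\sigma_j\ge0$. The matrix $Q$ is positive semidefinite, and $g>0$ at the steady state $(\beta_1/\alpha_1,\dots,\beta_n/\alpha_n,1)^\top$.

This assumption makes $(A,B)$ stabilizable and $(Q^{1/2},A)$ detectable. The next two assumptions are used only where stated.

**A2:** $g$ does not depend on $p$, all entries of $Q$ are nonnegative, and $\sigma_jQ_{jj}>0$ for some $j$.

The main example is $g=\sum_jc_jx_j^2+c_0(\sum_jx_j)^2$ with $c_0,c_j\geq0$. It consists of convex production and consumption costs and a charge on the gap between supply and demand. Charges on regional gaps may be added.

For a progressively measurable, square integrable control $v$, the *state cost* (minus the efficiency) and the *volatility* are

$$C_T(v)=\frac1T\,\mathbb E\int_0^Tg(X_t)\,dt,\qquad V_T(v)=\frac1T\,\mathbb E\int_0^Tv_t^2\,dt .$$

A regulator with coefficient $\rho>0$ attains $J_T(\rho)=\min_v\,[C_T(v)+\rho V_T(v)]$.

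In the decentralized market, each of $N\ge2$ agents moves a bid at rate $u^i$. The price is the average bid, so $v=N^{-1}\sum_iu^i$. Agent $i$ minimizes

$$\mathbb E\int_0^T\big[g_i(X_t)+r(u^i_t)^2\big]dt,\qquad r>0 .$$

The $g_i$ are polynomials of degree at most two with average $g$. They may contain payments between agents, which cancel in the average. This game differs from that of [2, Sec. V] in two ways: bids act only through the price, and a loss may be any quadratic function of the market state.

**A3:** The social loss is shared equally: $g_i=g$ for all $i$.

An *equilibrium* is a profile of feedbacks, affine in $X$ and continuous in $t$, each of which is a best response among all admissible controls from every time and state.

**Definition II.1:** The *excess volatility* of a control $v$ is

$$R_T(v)=\frac{V_T(v)}{\inf\{V_T(v'):\ C_T(v')\le C_T(v)\}},$$

with $0/0=1$. We write $R_T$ for the excess volatility of the equilibrium.

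Under A3 all bids will move at the same rate. The ratio is then unchanged if volatility is measured by $\sum_i(u^i)^2$, as it is for the game in [2].

## III. EQUILIBRIUM ANALYSIS

### A. Existence and Uniqueness

We set

$$\theta=\frac N{2N-1},\qquad \eta=\frac{2\theta-1}{\theta^2}=\frac{2N-1}{N^2},\qquad \rho=\frac r\eta .$$

When $\theta$ is used as a free parameter in $[1/2,1]$, $\eta$ means $(2\theta-1)/\theta^2$.

Append a constant coordinate to $X$ if necessary, so that $g_i=X^\top Q_iX$. Under an affine profile, the cost-to-go of agent $i$ is $X^\top P_i(t)X$ plus a function of time, where $P_i$ solves a Lyapunov equation. Completing the square shows that the profile is an equilibrium exactly when $u^i=-(rN)^{-1}B^\top P_iX$ for all $i$. Since $(rN)^{-1}=\theta/\rho$, equilibria correspond to solutions on $[0,T]$ of

$$-\dot P_i=\bar A^\top P_i+P_i\bar A+Q_i+\frac{2\theta-1}\rho P_iBB^\top P_i,\qquad P_i(T)=0, \tag{2}$$

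where $\bar A=A-(\theta/\rho)BB^\top\bar P$ and $\bar P=N^{-1}\sum_iP_i$.

Let $P$ solve the regulator's Riccati equation

$$-\dot P=A^\top P+PA+Q-\rho^{-1}PBB^\top P,\qquad P(T)=0, \tag{3}$$

and let $v^{\theta,\rho}$ be the feedback $-(\theta/\rho)B^\top P(t)X$. The regulator's optimal control is $v^{1,\rho}$.

**Lemma III.1:** Under A1, for every $\theta\in[1/2,1]$,

$$C_T(v^{\theta,\rho})+\eta\rho\,V_T(v^{\theta,\rho})=J_T(\rho). \tag{4}$$

Under A1 and A3 the game has a unique equilibrium, in which every agent plays $v^{\theta,\rho}$ with $\theta=N/(2N-1)$.

*Proof:* For any $\theta$, substituting $P_i=P$ and $Q_i=Q$ turns (2) into (3). Thus $P$ solves the Lyapunov equation for the running cost $g+\eta\rho v^2$ under $v^{\theta,\rho}$, and Itô's formula gives (4). The second claim follows from uniqueness for the ODE (2). ∎

### B. Closed Form Solution

Let $\Pi$ be the stabilizing solution of

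$$A^\top\Pi+\Pi A+Q=\rho\,kk^\top,\qquad k=\Pi B/\rho. \tag{5}$$

Define

$$m(s)=(sI-A)^{-1}B=\frac1s\Big(\frac{\beta_1}{s+\alpha_1},\dots,\frac{\beta_n}{s+\alpha_n},1\Big)^{\!\top},$$

$$L(s)=k^\top m(s),\qquad \Phi(\omega)=m(\mathrm i\omega)^*Q\,m(\mathrm i\omega),\qquad \chi(s)=s\prod_j(s+\alpha_j).$$

The characteristic polynomial of $A-\theta Bk^\top$ is $\Delta_\theta=\chi\cdot(1+\theta L)$, and $\Delta=\Delta_1$ is Hurwitz.

For a stabilizable and detectable system, $P(t)\to\Pi$ as $T-t\to\infty$ [9]. Hence $J_T(\rho)\to J(\rho)=\sum_j\sigma_j^2\Pi_{jj}$. If $\Delta_\theta$ is Hurwitz, the state cost and volatility of $v^{\theta,\rho}$ converge to their stationary values $C_\theta(\rho)$ and $V_\theta(\rho)$ under the feedback $-\theta k^\top X$. By (4),

$$C_\theta(\rho)=J(\rho)-\eta\rho V_\theta(\rho). \tag{6}$$

For $\alpha>0$ we use the Poisson average $\langle f\rangle_\alpha=\frac1\pi\int_{\mathbb R}f(\omega)\frac{\alpha\,d\omega}{\alpha^2+\omega^2}$. Inside it, transfer functions are evaluated at $\mathrm i\omega$.

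**Lemma III.2:** Under A1, $|1+L(\mathrm i\omega)|^2=1+\Phi(\omega)/\rho$, and $\Delta_\theta$ is Hurwitz for $1/2<\theta\le1$. Put $h_j=e_j^\top Qm(\alpha_j)$ and $W_j(\rho)=\sigma_j^2\rho k_j^2/(2\alpha_j)$ for $j\le n$. Then

$$k_j=\frac{h_j}{\rho(1+L(\alpha_j))},\qquad W_j(\rho)=\frac{\sigma_j^2h_j^2}{2\alpha_j}\exp\big(-\langle\log(\rho+\Phi)\rangle_{\alpha_j}\big), \tag{7}$$

$$J(\rho)=\sum_j\Big(\frac{\sigma_j^2Q_{jj}}{2\alpha_j}-W_j(\rho)\Big),\qquad \rho V_\theta(\rho)=\theta^2\sum_jW_j(\rho)\big\langle|1+\theta L|^{-2}\big\rangle_{\alpha_j}. \tag{8}$$

The last formula holds whenever $\Delta_\theta$ is Hurwitz. In particular, $J'=V_1$.

*Proof:* We have $Am(s)=sm(s)-B$ and $Ae_j=-\alpha_je_j$. Multiplying (5) by $m(-s)^\top$ on the left and $m(s)$ on the right gives the first identity. The maximum principle then gives $|\chi/\Delta|\le1$ on $\operatorname{Re}s\ge0$. So $\Delta_\theta=\theta\Delta+(1-\theta)\chi$ has no zero there when $\theta>1/2$.

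Multiplying (5) by $e_j^\top$ and $m(\alpha_j)$ gives the formula for $k_j$. The zeros and poles of $1+L=\Delta/\chi$ lie in the closed left half-plane, so

$$1+L(\alpha)>0,\qquad \langle\log|1+L|\rangle_\alpha=\log(1+L(\alpha)). \tag{9}$$

This gives the formula for $W_j$. The $(j,j)$ entry of (5) is $2\alpha_j\Pi_{jj}=Q_{jj}-\rho k_j^2$, which gives $J$. The closed-loop transfer function from the $j$th white noise to $v$ is

$$-\frac{\theta\sigma_jk_j}{(s+\alpha_j)(1+\theta L(s))}, \tag{10}$$

and Parseval's identity gives $V_\theta$. Differentiating (7) in $\rho$ gives $J'=V_1$. ∎

**Lemma III.3:** Suppose A1 holds and controls $v_T$ satisfy $(C_T(v_T),V_T(v_T))\to(C,V)$ with $V>0$.

1. If $C_1(\rho')<C$, then $\liminf_T R_T(v_T)\ge V/V_1(\rho')$.
2. If $J(\rho')>C$, then $\limsup_T R_T(v_T)\le\rho'V/(J(\rho')-C)$.

*Proof:* For the first claim, use $v^{1,\rho'}$ as a competitor. For the second, every competitor $v'$ satisfies $\rho'V_T(v')\ge J_T(\rho')-C_T(v_T)$. ∎

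## IV. EXCESS VOLATILITY FOR CONVEX LOSSES

**Theorem IV.1:** Under A1 and A3, for all $r$, $T$ and initial states,

$$R_T\le\frac{N^2}{2N-1}.$$

For every $N\ge2$ and $\epsilon>0$, there are a market with $n=2$ satisfying A1 and A3, and a coefficient $r$, such that $R_T>N^2/(2N-1)-\epsilon$ for all large $T$.

*Proof:* Let $v$ be the equilibrium control and let $C_T(v')\le C_T(v)$. By (4),

$$\rho V_T(v')\ge J_T(\rho)-C_T(v)=\eta\rho V_T(v).$$

This is the upper bound. The example is given in Appendix I. ∎

The loss in the example is insensitive to price oscillations at one frequency. The regulator's feedback has a lightly damped mode near that frequency. The agents apply only the fraction $N/(2N-1)$ of this feedback, which removes most of the damping when $N$ is large.

With one more quantity process, the resonance occurs at an intermediate value of $r$. The monotonicity stated in [2, Theorem VI.8] then fails in our game, although the agents have identical losses.

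**Theorem IV.2:** There is $c>0$ such that the following holds for every sufficiently large $N$. There are a market with $n=3$ satisfying A1 and A3, and coefficients $r_1<r_2$, whose equilibrium controls $v_1,v_2$ satisfy

$$C_T(v_2)<C_T(v_1),\qquad V_T(v_2)>cN\,V_T(v_1)$$

for all large $T$.

*Proof:* See Appendix I. ∎

Thus a heavier penalty on bid changes can raise volatility by a factor of order $N$. The examples for both theorems violate A2.

## V. EXCESS VOLATILITY FOR PRODUCTION AND IMBALANCE COSTS

For $\theta\in[1/2,1]$ and $z,\lambda>0$, define

$$D(z)=z^2+2z+2,\qquad a_\theta(z)=\frac{\theta^2z(z+1)}{z^2+2\theta z+2\theta},\qquad b_\lambda(z)=1-\frac{D(z)^2}{D(\lambda^{-1/4}z)^2},$$

$$\psi_z(\lambda)=\lambda\Big(\eta+\frac{b_\lambda(z)}{a_\theta(z)}\Big),\qquad \frac1{\kappa(\theta)}=\sup_{0<\lambda\le1}\ \inf_{z>0}\ \psi_z(\lambda). \tag{11}$$

We write $\kappa_N=\kappa(N/(2N-1))$ and $\kappa_\infty=\kappa(1/2)$.

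**Theorem V.1:** Under A1–A3, for all $n$, $r$ and $N\ge2$,

$$\limsup_{T\to\infty}R_T\le\kappa_N.$$

For every $N\geq2$ and $\epsilon>0$, there are a market satisfying A1–A3 with $g=(x_1+x_2+x_3)^2$, and a coefficient $r$, such that $R_T>\kappa_N-\epsilon$ for all large $T$.

**Proposition V.2:** $\kappa_N\le4/3$ for all $N\ge2$, and $1.28<\kappa_\infty<1.29$.

The proposition is proved in Appendix III. The theorem rests on the following lemma, proved in Appendix II. It compares each noise source of an arbitrary market with a market in which the controlled quantity is a pure integral of the price.

**Lemma V.3:** Suppose A1 and A2 hold, $\rho>0$ and $1/2\le\theta<1$. Then $\Delta_\theta$ is Hurwitz and $V_\theta(\rho)>0$. For every $\alpha>0$ there is $z>0$ such that, for all $0<\lambda\le1$,

$$\theta^2\big\langle|1+\theta L|^{-2}\big\rangle_\alpha\le a_\theta(z),\qquad 1-\exp\Big(-\Big\langle\log\frac{\rho/\lambda+\Phi}{\rho+\Phi}\Big\rangle_\alpha\Big)\ge b_\lambda(z). \tag{12}$$

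*Proof of Theorem V.1:* We prove both claims for $v^{\theta,\rho}$ with any $\theta\in[1/2,1)$, since the endpoint is needed in Sec. VI.

*Upper bound.* Apply Lemma V.3 with $\alpha=\alpha_j$ to obtain $z_j$. For $\lambda\le1$, (7) and (8) give

$$\rho V_\theta(\rho)\le\sum_jW_j(\rho)a_\theta(z_j),\qquad J(\rho/\lambda)-J(\rho)\ge\sum_jW_j(\rho)b_\lambda(z_j).$$

Since $b_\lambda\ge0$, these inequalities and (6) imply

$$\frac\lambda\rho\big(J(\rho/\lambda)-C_\theta(\rho)\big)\ge V_\theta(\rho)\inf_z\psi_z(\lambda).$$

Apply part 2 of Lemma III.3 with $\rho'=\rho/\lambda$, and optimize over $\lambda$.

*A family of markets.* Fix $z_1,z_2>0$ and weights $\pi_1,\pi_2\ge0$ with sum one. Let $g=(x_1+x_2+x_3)^2$ and

$$(\alpha_j,\beta_j)=(z_j,\delta)\quad(j=1,2),\qquad(\alpha_3,\beta_3,\sigma_3)=(\delta,2,0).$$

At $\delta=0$ the system is still stabilizable and detectable, and the proof of Lemma III.2 applies to the noisy coordinates $j=1,2$. In that case $\Phi=4/\omega^4$. For $\rho=\tau^4$ we get

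$$1+L(s)=\frac{D(\tau s)}{(\tau s)^2},\qquad W_j(\rho)=W_j(1)\frac{D(z_j)^2}{D(\tau z_j)^2}.$$

At $\rho=1$ the polynomial $\Delta_\theta=(s^2+2\theta s+2\theta)(s+z_1)(s+z_2)$ is Hurwitz, and $\theta^2\langle|1+\theta L|^{-2}\rangle_{z_j}=a_\theta(z_j)$ by (19) below. Choose $\sigma_j$ so that $W_j(1)a_\theta(z_j)=\pi_j$. Then $V_\theta(1)=1$, and for all $\lambda>0$,

$$\psi(\lambda):=\lambda\big(J(1/\lambda)-C_\theta(1)\big)=\pi_1\psi_{z_1}(\lambda)+\pi_2\psi_{z_2}(\lambda).$$

The function $\lambda J(1/\lambda)$ is a limit of infima of affine functions, so it is concave. Taking $\pi_1=1$ shows that every $\psi_z$ is concave. Also $\psi_z(0+)=0$, $\psi_z>0$ on $(0,1)$, and

$$\lambda\,\partial_\lambda b_\lambda(z)=-a_1(y)\frac{D(z)^2}{D(y)^2},\qquad y=\lambda^{-1/4}z. \tag{13}$$

Hence $\psi_z'(1)=\eta-a_1(z)/a_\theta(z)<0$, because $a_\theta<a_1$ and $\eta<1$.

*Choice of parameters.* Fix $M>1/\kappa(\theta)$. The sets $\{\lambda\in(0,1]:\psi_z(\lambda)\ge M\}$ are compact intervals, possibly empty, with no common point. By Helly's theorem on the line, two of them are disjoint. Call their indices $z_1,z_2$. The minimax theorem for concave–convex functions gives weights $\pi$ for which $\psi<M$ on $(0,1]$.

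The smooth concave function $\psi$ attains its maximum in $(0,1)$. Choose $\lambda$ slightly to the right of its largest maximizer, so that $\psi'(\lambda)<0$ and $\psi(\lambda)-\lambda\psi'(\lambda)<M$. Since $J'=V_1$, these inequalities say

$$C_1(1/\lambda)<C_\theta(1),\qquad V_1(1/\lambda)<M\,V_\theta(1).$$

By the implicit function theorem, $\Pi$ is continuous in $\delta$ at $0$. Both inequalities therefore persist for small $\delta>0$, where A1 and A2 hold. Part 1 of Lemma III.3 gives $\liminf_TR_T(v^{\theta,1})\ge1/M$. Let $M\downarrow1/\kappa(\theta)$. ∎

The worst market has noisy suppliers that hardly respond to the price, as with wind generation, and a demand that responds only gradually.

## VI. LARGE POPULATIONS WITH PRIVATE LOSSES

For fixed $N$, A3 cannot simply be dropped from Theorem IV.1. Take $N=2$, no noise, $X_0=0$, $g_{1,2}=p^2\pm(p^2+p)$, and $T$ small enough that (2) has a solution. A constant price has zero cost and zero volatility. Suppose the equilibrium price were constant. Then $\bar P_{p0}\equiv0$, where $0$ indexes the constant coordinate. The $(p,0)$ entry of the average of (2) would give $Z_{pp}Z_{p0}\equiv0$ for $Z=(P_1-P_2)/2$. But $Z_{pp}\sim T-t$ and $Z_{p0}\sim(T-t)/2$ as $t\to T$. So the price moves, and $R_T=\infty$.

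This effect disappears in a large population. We keep $n$ fixed, so that each $x_j$ is the aggregate quantity of a class of agents.

**Theorem VI.1:** Fix a market satisfying A1, and fix $\rho>0$. For each $N$ let $r=(2N-1)\rho/N^2$. Let $g_1,\dots,g_N$ be any losses of degree at most two with average $g$, whose coefficients are bounded uniformly in $i$ and $N$.

1. For each $T$ and all large $N$ there is a unique equilibrium. Its state cost and volatility converge to those of $v^{1/2,\rho}$ as $N\to\infty$.
2. Under A2, $\limsup_T\limsup_NR_T\le\kappa_\infty$.
3. For every $\epsilon>0$, some market satisfying A1 and A2, with some $\rho$, has $\liminf_T\liminf_NR_T>\kappa_\infty-\epsilon$ for every such choice of the $g_i$. Without A2, this lower limit can be made arbitrarily large with $n=2$.

*Proof:* Let $P_i^0$ solve (2) with $\theta=1/2$ and with $\bar P$ replaced by the solution $P$ of (3). These equations are linear, so the $P_i^0$ are bounded on $[0,T]$ uniformly in $i$ and $N$. Their average solves the same linear equation as $P$, and hence equals $P$. Thus $(P_i^0)$ solves the coupled system (2) at $\theta=1/2$.

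In the norm $\max_i\|P_i\|$, the right side of (2) is Lipschitz in $(\theta,P_1,\dots,P_N)$ on bounded sets, uniformly in $N$. Since $N/(2N-1)=1/2+O(1/N)$, Gronwall's inequality shows that for large $N$ the solution exists on $[0,T]$ and satisfies $\max_i\|P_i-P_i^0\|=O(1/N)$. The coefficients of the price feedback $-(\theta/\rho)B^\top\bar PX$ therefore converge uniformly to those of $v^{1/2,\rho}$. This proves part 1.

The proof of Lemma III.3 applies equally to iterated limits. Parts 2 and 3 then follow from the case $\theta=1/2$ in the proof of Theorem V.1 and in Appendix I. ∎

A large population therefore need not reach the regulator's trade-off curve. The cause is that agents react to one another. In an open-loop Nash equilibrium, the average of the first order conditions is the regulator's condition with coefficient $Nr$, so the excess volatility is one.

## VII. CONCLUSION

We have measured the distance between the centralized and decentralized trade-offs in a linear quadratic market with friction. With an equally shared loss, the worst excess volatility is $N^2/(2N-1)$. Under A2 and over a long horizon it is $\kappa_N\le4/3$. In the large population limit of Sec. VI, the corresponding values are infinity and $1.28\ldots$, and equal sharing is not required.

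The results concern equilibria in affine Markov strategies, and the examples are limiting cases that are not calibrated to data. We have not determined whether the state cost is monotone in $r$ under A2 for finite $N$. Nor have we treated private losses when $n$ grows with $N$.

## APPENDIX I: PROOFS OF THEOREMS IV.1 AND IV.2

Let $n\in\{2,3\}$, $\alpha_j=j\delta$ and $\sum_j\sigma_j^2=1$. Let $\beta_j$ be the absolute value of the residue of $(s^2+1)/\prod_l(s+\alpha_l)$ at $-\alpha_j$. Take $g=(c^\top X)^2$, where

$$c^\top X=x_1-x_2+p\quad(n=2),\qquad c^\top X=x_1-x_2+x_3\quad(n=3).$$

The residues alternate in sign, so $c^\top m(s)=(s^2+1)/\chi(s)$, and A1 holds. Lemma III.2 gives

$$|\Delta(\mathrm i\omega)|^2=|\chi(\mathrm i\omega)|^2+\frac{(1-\omega^2)^2}\rho,\qquad \Delta(0)=\rho^{-1/2},\qquad k_j=\pm\frac{1+\alpha_j^2}{\rho\,\Delta(\alpha_j)} .$$

Let $\delta\to0$ with $\rho$ fixed. Then $\Delta$ converges to the Hurwitz polynomial $\Gamma(s)=s^{n+1}+\gamma_ns^n+\dots+\gamma_0$ determined by

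$$|\Gamma(\mathrm i\omega)|^2=\omega^{2n+2}+(1-\omega^2)^2/\rho, \tag{14}$$

because the right side has no real zero. Put $\Gamma_\theta=\theta\Gamma+(1-\theta)s^{n+1}$. As in Lemma III.2, it is Hurwitz for $\theta>1/2$.

We have $J=\sum_j\sigma_j^2(1-\rho k_j^2)/(2\alpha_j)$. Together with (10) and (6), this shows that whenever $\Gamma_\theta$ is Hurwitz, $J$, $V_\theta$ and $C_\theta$ converge to

$$\hat J=\frac{\gamma_1}{\gamma_0},\qquad \hat V_\theta=\frac{\theta^2}{2\pi\rho}\int_{\mathbb R}\frac{\omega^{2n}\,d\omega}{|\Gamma_\theta(\mathrm i\omega)|^2},\qquad \hat C_\theta=\hat J-\eta\rho\hat V_\theta. \tag{15}$$

Any finite set of strict inequalities among these limits holds in the actual market for small $\delta>0$. It is therefore enough to work with (15).

*The case $n=2$.* Comparing coefficients in (14) gives

$$\gamma_0=\rho^{-1/2},\qquad\gamma_2^2=\gamma_0^2+2\gamma_1,\qquad\gamma_1^2=2\gamma_0(\gamma_2-\gamma_0).$$

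All coefficients are positive. Hence $\gamma_2>\gamma_0$ and $\gamma_1=4\gamma_0/(\gamma_0+\gamma_2)<2$. As $\rho\to0$, it follows that $\gamma_2/\gamma_0\to1$ and $\gamma_1\to2$. Moreover $\gamma_1\gamma_2/\gamma_0>2$, so $\Gamma_{1/2}$ is also Hurwitz, by Routh's criterion.

The squared $H^2$ norm of a stable function $s^2/(s^3+q_2s^2+q_1s+q_0)$ is $q_1/[2(q_1q_2-q_0)]$. Therefore

$$\sqrt\rho\,\hat V_\theta=\frac{\theta^2\gamma_1}{2(\theta\gamma_1\gamma_2/\gamma_0-1)}.$$

For fixed $\theta\in(1/2,1]$ and $\rho\to0$ we obtain

$$\hat J\sim2\sqrt\rho,\qquad\hat V_\theta\sim\frac1{\eta\sqrt\rho},\qquad\hat C_\theta\sim\sqrt\rho .$$

Fix $\zeta\in(0,1)$ and put $\rho'=\zeta^2\rho$. Then $\hat C_1(\rho')<\hat C_\theta(\rho)$ for small $\rho$, and $\hat V_\theta(\rho)/\hat V_1(\rho')\to\zeta/\eta$. Choose $\zeta$ near one, then $\rho$ small, then $\delta$ small. Part 1 of Lemma III.3 completes the proof of Theorem IV.1.

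For $\theta=1/2$ we have $\hat C_{1/2}(\rho)=\hat J(\rho)>\hat C_1(\rho)$, and $\hat V_{1/2}(\rho)/\hat V_1(\rho)\to\infty$ as $\rho\to0$. This gives the last claim of Theorem VI.1.

*The case $n=3$.* By (14) and the maximum principle, $|s^4/\Gamma(s)|<1$ on $\operatorname{Re}s\ge0$ except at $s=\pm\mathrm i$. Hence $\Gamma_{1/2}$ is Hurwitz unless $\Gamma(\mathrm i)=-1$, that is, unless $\gamma_1=\gamma_3$ and $\gamma_2=\gamma_0+2$. Equation (14) also gives

$$\gamma_3^2=2\gamma_2,\qquad\gamma_2^2+2\gamma_0-2\gamma_1\gamma_3=\gamma_0^2.$$

So the exception forces $\gamma_0=2$, or $\rho=1/4$. It does occur at this value: the Hurwitz polynomial

$$\Gamma(s)=s^4+\sqrt8\,s^3+4s^2+\sqrt8\,s+2$$

satisfies (14) and $\Gamma(\mathrm i)=-1$.

Let $\theta=N/(2N-1)$ and $\rho_2=1/4$. Then $\Gamma_\theta(\mathrm i)=-1/(2N-1)$, so $|\Gamma_\theta(\mathrm i\omega)|=O(1/N)$ for $|\omega-1|\le1/N$. By (15), $\hat V_\theta(\rho_2)\ge c'N$ for an absolute constant $c'>0$. Since $\eta\ge1/N$,

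$$\hat C_\theta(\rho_2)\le\hat J(\rho_2)-c'/4 .$$

By continuity, fix $\rho_1<\rho_2$ with $\hat J(\rho_1)>\hat J(\rho_2)-c'/8$. At $\rho_1$ the polynomial $\Gamma_{1/2}$ is Hurwitz. Hence $\hat V_\theta(\rho_1)$ stays bounded as $N\to\infty$, and $\hat C_\theta(\rho_1)\to\hat J(\rho_1)$. Theorem IV.2 follows with $r_1=\eta\rho_1$ and $r_2=\eta\rho_2$. ∎

## APPENDIX II: PROOF OF LEMMA V.3

All functions of $\omega$ below are even, and monotonicity refers to $\omega>0$. We drop the subscript on $\langle\cdot\rangle_\alpha$.

*Step 1: monotonicity.* For a symmetric matrix $M$, partial fractions give

$$\sum_{j,l}\frac{M_{jl}}{(\alpha_j+\mathrm i\omega)(\alpha_l-\mathrm i\omega)}=\sum_{j,l}\frac{2\alpha_jM_{jl}}{(\alpha_j+\alpha_l)(\alpha_j^2+\omega^2)}. \tag{16}$$

With $M_{jl}=Q_{jl}\beta_j\beta_l\ge0$, the left side is $\omega^2\Phi$. Thus $\Phi$ is positive and decreasing, and $\omega^4\Phi$ is increasing.

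By A2 and (7), $k_j\ge0$ for $j\le n$, and $\sigma_jk_j>0$ for some $j$. Also $k_{n+1}=B^\top\Pi B/\rho\ge0$. Therefore

$$K(s):=sL(s)=k_{n+1}+\sum_{j\le n}\frac{k_j\beta_j}{s+\alpha_j}$$

has positive real part on $\operatorname{Re}s\ge0$. It follows that $\Delta_\theta=(s+\theta K)\prod_j(s+\alpha_j)$ is Hurwitz, and (8) gives $V_\theta>0$.

The function $\operatorname{Re}K(\mathrm i\omega)$ is decreasing. By (16) with $M_{jl}=k_j\beta_jk_l\beta_l$, so is $|K(\mathrm i\omega)|^2$, and hence so is $|L(\mathrm i\omega)|^2$.

*Step 2: reduced gain versus full gain.* Put $\ell=L(\alpha)>0$ and $Y=|1+L|^{-2}=\rho/(\rho+\Phi)$. The function $K/(1+\theta L)=sK/(s+\theta K)$ is bounded and analytic in the right half-plane. On the imaginary axis $K\bar L$ is purely imaginary, so the real part of this function is $|1+\theta L|^{-2}\operatorname{Re}K$. Poisson's formula gives

$$\big\langle|1+\theta L|^{-2}\operatorname{Re}K\big\rangle=\frac{K(\alpha)}{1+\theta\ell}. \tag{17}$$

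This also holds at $\theta=1$. Hence

$$f=(1+\theta\ell)|1+\theta L|^{-2}-(1+\ell)Y$$

satisfies $\langle f\operatorname{Re}K\rangle=0$. The sign of $f$ is that of

$$(1+\theta\ell)|1+L|^2-(1+\ell)|1+\theta L|^2=(1-\theta)\big[\Phi/\rho+\theta(1+\ell)|L|^2-\ell\big].$$

By Step 1 the bracket decreases from $+\infty$ to $-\ell$. Let $\omega_0$ be its zero. Then $f\cdot(\operatorname{Re}K-\operatorname{Re}K(\mathrm i\omega_0))\ge0$ everywhere. Averaging gives $\langle f\rangle\le0$, that is,

$$\big\langle|1+\theta L|^{-2}\big\rangle\le\frac{1+\ell}{1+\theta\ell}\,\langle Y\rangle. \tag{18}$$

*Step 3: the comparison market.* For $z>0$ let

$$L_z(s)=\frac{2\alpha}{zs}+\frac{2\alpha^2}{z^2s^2},\qquad Y_z=|1+L_z|^{-2}=\Big(1+\frac{4\alpha^4}{z^4\omega^4}\Big)^{-1}.$$

Formulas (9) and (17) hold for $L_z$ by the same arguments, and the real part of $sL_z(s)$ is constant on the imaginary axis. They give, also for $\theta=1$,

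$$\theta^2\big\langle|1+\theta L_z|^{-2}\big\rangle=a_\theta(z),\qquad\langle\log Y_z\rangle=-2\log\frac{D(z)}{z^2}. \tag{19}$$

Since $a_1$ takes every value in $(0,1)$, we can choose $z$ with $\langle Y_z\rangle=a_1(z)=\langle Y\rangle$.

The difference $Y-Y_z$ has the sign of $4\alpha^4/z^4-\omega^4\Phi/\rho$, which is decreasing, and it has average zero. So it is positive before some $\omega_1$ and negative afterwards. Let $\varphi$ be concave and differentiable. As $Y$ is increasing,

$$\langle\varphi(Y_z)-\varphi(Y)\rangle\le\langle\varphi'(Y)(Y_z-Y)\rangle=\big\langle[\varphi'(Y)-\varphi'(Y(\omega_1))](Y_z-Y)\big\rangle\le0. \tag{20}$$

All terms are integrable in the two applications below, since $Y_z/Y$ is bounded.

*Step 4: conclusion.* Taking $\varphi=\log$ in (20), and using (9) and (19), gives $1+\ell\le D(z)/z^2$. The factor $(1+\ell)/(1+\theta\ell)$ increases with $\ell$. Thus (18) gives

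$$\theta^2\big\langle|1+\theta L|^{-2}\big\rangle\le\frac{\theta^2D(z)\,a_1(z)}{z^2+2\theta z+2\theta}=a_\theta(z).$$

Next take $\tau=\lambda^{-1/4}$ and $\varphi(y)=\log(1+(\tau^4-1)y)$. Then

$$\varphi(Y)=\log\frac{\rho/\lambda+\Phi}{\rho+\Phi},\qquad\varphi(Y_z)=\log\frac{\tau^4Y_z}{Y_{\tau z}}.$$

By (19), $\langle\varphi(Y_z)\rangle=2\log(D(\tau z)/D(z))$. Now (20) gives the second inequality in (12). ∎

## APPENDIX III: PROOF OF PROPOSITION V.2

*Upper bounds.* Take $\lambda=(4/5)^4$. Then

$$\frac{b_\lambda(z)}{a_{1/2}(z)}=\frac{4(9z+8)(41z^2+72z+64)(z^2+z+1)}{(z+1)(25z^2+40z+32)^2}.$$

This is at least $36/19$ exactly when

$$1386z^5+1930z^4+643z^3-1680z^2-640z+512\ge0 .$$

The inequality holds for $z\geq0$, because the polynomial equals

$$(z-0.55)^2(1386z^3+3454z^2+4023z+1690)+0.6z^4+0.135z^3+10.465z^2+2.0425z+0.775.$$

Put $\mu=1/\theta\in[1,2]$. Then $\eta=\mu(2-\mu)$ and

$$\frac1{a_\theta(z)}=\frac{\mu^2z}{z+1}+\frac{2\mu}z\ge\frac{\mu^2}{4a_{1/2}(z)}.$$

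Consequently

$$\frac1{\kappa(\theta)}\ge\frac{256}{625}\Big(2\mu-\frac{10}{19}\mu^2\Big).$$

The right side is concave in $\mu$. It exceeds $0.776$ at $\mu=2$ and $0.766$ at $\mu=5/3$. Hence $\kappa_\infty<1.29$, and $\kappa_N<4/3$ for $N\ge3$. For $N=2$, taking $\lambda=1$ in (11) gives $\kappa_2\le1/\eta=4/3$.

*Lower bound.* Take $\theta=1/2$, $z=1/2$ and $\lambda_0=(40/51)^4=0.37840\ldots$, so that $y=51/80$ in (13). Then

$$a_{1/2}(z)=\frac3{28},\qquad q:=\frac{D(z)^2}{D(y)^2}=0.77936\ldots,\qquad a_1(y)=0.28356\ldots$$

By (13), $\psi_z'(\lambda_0)=\frac{28}3[1-q(1+a_1(y))]<0$. Concavity gives, for every $\lambda>0$,

$$\psi_z(\lambda)\le\psi_z(\lambda_0)-\lambda_0\psi_z'(\lambda_0)=\frac{28}3\lambda_0\,q\,a_1(y)<0.781 .$$

Hence $\kappa_\infty>1.28$. ∎

## REFERENCES

[1] I.-K. Cho and S. P. Meyn, "Efficiency and marginal cost pricing in dynamic competitive markets with friction," *Theoretical Economics*, vol. 5, no. 2, pp. 215–239, 2010.

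[2] A. C. Kizilkale and S. Mannor, "Regulation, volatility and efficiency in continuous-time markets," arXiv:1109.3151, 2011.

[3] A. Mohan, S. Mannor, and A. C. Kizilkale, "On the volatility of optimal control policies and the capacity of a class of linear quadratic regulators," arXiv:2002.06808, 2020.

[4] Q. Huang, "Efficiency-risk tradeoffs in dynamic oligopoly markets – with application to electricity markets," Master's thesis, MIT, 2013, arXiv:1209.0229.

[5] T. Başar and Q. Zhu, "Prices of anarchy, information, and cooperation in differential games," arXiv:1103.2579, 2011.

[6] R. Carmona, C. V. Graves, and Z. Tan, "Price of anarchy for mean field games," *ESAIM: Proceedings and Surveys*, vol. 65, pp. 349–383, 2019.

[7] C. Fershtman and S. Nitzan, "Dynamic voluntary provision of public goods," *European Economic Review*, vol. 35, pp. 1057–1067, 1991.

[8] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, pp. 51–60, 1964.

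[9] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice-Hall, 1989.

[10] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics*, vol. 13, pp. 1251–1279, 1963.
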